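# An elementary proof of Tiba's normal cone theorem in convex programming

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C25, 47H05, 49K27.

**Abstract**

Let $h$ be a continuous convex function on a reflexive Banach space, whose level set $\{h\le 0\}$ is nonempty and has a linear error bound on bounded sets. Tiba proved that the normal cone to this set is generated by $\partial h$ at the points where $h=0$, and that the resulting operator is maximal monotone. We give a short direct proof. The multiplier is the least exact penalty constant, as a single convexity inequality shows. The argument uses neither Minty's theorem, nor Rockafellar's maximality theorem, nor the formula for the subdifferential of a maximum.

The nonnegative lower semicontinuous case and the Lagrange multiplier rule, for objectives continuous at a feasible point, follow in the same way.

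# 1 Introduction

Let $H$ be a real Banach space and let $g,h_1,\dots,h_n:H\to\,]-\infty,+\infty]$ be proper convex functions. The problem under study is

$$\text{Minimize } g(x)\quad\text{subject to}\quad h_i(x)\le 0,\quad i=1,\dots,n. \tag{1.1}$$

Put $h=\max_i h_i$ and $h_+=\max\{h,0\}$. The feasible set

$$C=\{x\in H;\ h(x)\le 0\} \tag{1.2}$$

is always supposed nonempty. The constraint qualification of Tiba [11] can be written as

$$\forall M\subset H \text{ bounded},\ \exists c_M>0:\quad h_+(y)\ge c_M\,\mathrm{dist}(y,C),\quad \forall y\in M. \tag{1.3}$$

His main result [11, Theorem 2.1] concerns the operator $N\subset H\times H^*$ defined by

$$N(x)=\begin{cases}\{0\} & \text{if } h(x)<0,\\ \{\lambda w;\ \lambda\ge 0,\ w\in\partial h(x)\} & \text{if } h(x)=0,\\ \emptyset & \text{if } h(x)>0.\end{cases} \tag{1.4}$$

If $H$ is reflexive, $h$ is continuous and (1.3) holds, then $N$ is maximal monotone and coincides with the normal cone operator $\partial I_C$. The original proof renorms $H$ and assumes the normalization $0\in\partial h(0)$. It shows that the resolvents of $\partial h$ eventually enter $C$, and then applies the theorems of Minty and of Dubovitskij-Miljutin.

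The equality $N=\partial I_C$ is now known as the basic constraint qualification. Its relation to error bounds was studied by Lewis and Pang [6] in finite dimension, by Tiba and Zălinescu [12] in normed spaces, and by Zheng and Ng [15] in Banach spaces. Wei and Yao [13] treat nonconvex inequalities by means of support functions. Formulas that need no qualification, but involve limits, are given by Hantoute and Svensson [4].

The shortest derivation of Tiba's theorem known to us has three steps, the first two of which already appear in [11, Section 4]:

1. Exact penalization, as in Clarke [2], places each normal vector in a multiple of $\partial h_+(x)$.
2. The Dubovitskij-Miljutin formula gives $\partial h_+(x)=[0,1]\,\partial h(x)$ when $h(x)=0$. Its usual proof relies on the duality between directional derivatives and subdifferentials, weak\* compactness and separation.
3. Maximality is quoted from Rockafellar [9].

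We keep the first step, which is one line long, and dispense with both quoted theorems. If the penalty constant is taken as small as possible, then $h_+$ can simply be replaced by $h$ (Proposition 2.1). This requires no topology on $H$ and no separation theorem. Repeating it handles several constraints. Maximality is checked directly, by the familiar argument with a nearest point.

The devices themselves are classical. The comparison of slopes behind Proposition 2.1 is that of the one-dimensional step of the Hahn-Banach theorem and of Kneser's proof of the minimax theorem [5]. The relation between penalty thresholds and multipliers is known from duality theory, Bertsekas [1]. Our contribution is the shorter proof obtained by combining them.

Section 2 contains the proof and the two corollaries stated in [11]. Section 3, which is not needed for the main theorem, recalls the converse results of [11] under their additional smoothness assumptions.

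We write $|\cdot|$ for the norms of $H$ and $H^*$, $\langle\cdot,\cdot\rangle$ for the pairing, and $S(x,r)$ for a closed ball. Thus $\partial I_C(x)$ is empty for $x\notin C$, while for $x\in C$ it consists of all $u\in H^*$ with $\langle u,z-x\rangle\le 0$ for every $z\in C$. The proof of the main theorem uses three textbook facts, Zălinescu [14]:

- **(a)** A convex function has a subgradient at each point where it is finite and continuous.
- **(b)** In a reflexive space, every point has a nearest point in any nonempty closed convex set.
- **(c)** If $C$ and $B$ are disjoint nonempty convex sets and $B$ is open, there is $u\in H^*$ with $\langle u,z\rangle<\langle u,b\rangle$ for all $z\in C$, $b\in B$.

# 2 Maximal monotonicity

We begin with a statement that involves only convexity.

**Proposition 2.1** *Let $D$ be a convex subset of a real vector space and let $f,h:D\to\mathbb R$ be convex. Suppose that*

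$$f+Kh_+\ge 0\quad\text{on } D \tag{2.1}$$

*for some $K\ge 0$, and let $\lambda$ be the least such constant. Then $f+\lambda h\ge 0$ on $D$.*

**Proof** The constants $K\ge0$ satisfying (2.1) form a closed set, so $\lambda$ exists. By (2.1), $f\ge 0$ wherever $h\le 0$.

Only points $z$ with $h(z)<0$ need to be checked. Fix one and put $k=-f(z)/h(z)\ge 0$. If $h(y)>0$, choose $t\in\,]0,1[$ with $th(y)+(1-t)h(z)=0$. Then $h(ty+(1-t)z)\le 0$, whence

$$0\le f(ty+(1-t)z)\le tf(y)+(1-t)f(z)=t\,[f(y)+kh(y)]. \tag{2.2}$$

So (2.1) holds with $K=k$. Therefore $\lambda\le k$, and $f(z)+\lambda h(z)\ge f(z)+kh(z)=0$. □

In the rest of this section $H$ is reflexive, $h:H\to\,]-\infty,+\infty]$ is convex and satisfies (1.3), and $D=\{y\in H;\ h(y)<+\infty\}$.

**Theorem 2.1** *If $h$ is continuous, then $N=\partial I_C$ and $N$ is maximal monotone.*

**Proof** Let $x\in C$ and $u\in\partial I_C(x)$. Put $f(y)=\langle u,x-y\rangle$ and $K=|u|/c_M$, where $M=S(x,1)$. For every $z\in C$ we have $-f(y)\le\langle u,y-z\rangle\le|u|\,|y-z|$. Hence (1.3) gives

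$$-f(y)\le |u|\,\mathrm{dist}(y,C)\le Kh_+(y),\quad\forall y\in M\cap D.$$

The convex function $f+Kh_+$ thus has the local minimum $0$ at $x$, and this minimum is global:

$$f+Kh_+\ge 0\quad\text{on } D. \tag{2.3}$$

By Proposition 2.1, there is $\lambda\in[0,K]$ such that

$$\langle u,y-x\rangle\le\lambda h(y),\quad\forall y\in D. \tag{2.4}$$

Suppose that $h(x)=0$. If $u\ne 0$, then $\lambda>0$, because $D$ is a neighbourhood of $x$. In this case (2.4) says that $u/\lambda\in\partial h(x)$, so $u\in N(x)$. Also $0\in N(x)$, by (a). Conversely, each $w\in\partial h(x)$ satisfies $\langle w,z-x\rangle\le h(z)\le 0$ on $C$, so $N(x)\subset\partial I_C(x)$.

If $h(x)<0$, then $x$ is interior to $C$ and both cones are $\{0\}$. Outside $C$ both are empty. This proves $N=\partial I_C$.

The operator $\partial I_C$ is monotone, as we see by adding the defining inequalities at two points. For maximality, let $y\in H$ and $v\in H^*$ satisfy

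$$\langle v-u,y-x\rangle\ge 0,\quad\forall x\in C,\ \forall u\in\partial I_C(x). \tag{2.5}$$

Suppose that $y\notin C$. Let $p\in C$ be nearest to $y$, and let $B$ be the open ball with centre $y$ and radius $|y-p|$. By (c), some $u\in H^*$ satisfies $\langle u,z\rangle<\langle u,b\rangle$ for all $z\in C$, $b\in B$. Letting $b\to p$ along $]p,y]\subset B$, we get $u\in\partial I_C(p)$. Taking $z=p$ and $b=y$, we get $\langle u,y-p\rangle>0$. Then (2.5) fails at $x=p$ for a large multiple of $u$.

Hence $y\in C$, and (2.5) with $u=0$ says that $v\in\partial I_C(y)$. □

**Corollary 2.1** *The same conclusions hold if $h$ is only lower semicontinuous, provided that $h\ge 0$ on $H$.*

**Proof** For $x\in C$ we have $h(x)=0$ and $0\in\partial h(x)$, so $0\in N(x)\subset\partial I_C(x)$. Inequality (2.3) was obtained without continuity. Since now $h_+=h$, it shows that $u/K\in\partial h(x)$ for every nonzero $u\in\partial I_C(x)$. The proof of maximality used only that $C$ is nonempty, closed and convex. □

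**Remark** Neither strict convexity of the norms nor the condition $0\in\partial h(0)$ was needed. The equality at a given point $x$ uses (1.3) only on a ball around $x$. It also comes with the bound $\lambda\le|u|/c_M$, which is the strong basic constraint qualification of Zheng and Ng [15].

**Remark** Reflexivity served only to find $p$, and it can be dropped. Ekeland's principle [3] states that, for a lower semicontinuous real function $\varphi$ bounded below on a nonempty complete metric space $(X,\rho)$, and for $\varepsilon>0$, there is $p$ with $\varphi(p)\le\varphi+\varepsilon\rho(\cdot,p)$ on $X$. Apply it to $\varphi=|\cdot-y|$ on $C$, with $\varepsilon=1/2$. The open convex set

$$B=\{b\in H;\ |b-y|+\tfrac12|b-p|<|p-y|\},$$

a petal in the sense of Penot [7], then misses $C$ and contains $]p,y]$. With this $B$ in place of the ball, the proof is valid in every Banach space.

For several constraints we need two more standard facts [14]. A proper convex function is continuous at any point near which it is bounded above. The sum rule $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ holds for proper convex functions if $\varphi$ is finite and continuous at a point where $\psi$ is finite.

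**Corollary 2.2** *Let $h=\max_i h_i$ be as in Theorem 2.1, let $g$ be finite and continuous at some point of $C$, and let $\bar x$ solve (1.1). Then there are $\lambda_1,\dots,\lambda_n\ge 0$ such that*

$$0\in\partial g(\bar x)+\sum_{i=1}^n\lambda_i\partial h_i(\bar x),\qquad \lambda_ih_i(\bar x)=0,\quad i=1,\dots,n.$$

**Proof** The sum rule for $g+I_C$ gives $u\in\partial I_C(\bar x)$ with $-u\in\partial g(\bar x)$. Put $f(y)=\langle u,\bar x-y\rangle$. Since $h_+\le\sum_i(h_i)_+$, inequality (2.3) yields $f+K\sum_i(h_i)_+\ge 0$ on $D$.

Apply Proposition 2.1 to $h_1,\dots,h_n$ in turn, each time including the other terms, which are convex, in $f$. We obtain $\lambda_i\in[0,K]$ with

$$f+\sum_{i=1}^n\lambda_ih_i\ge 0\quad\text{on } D.$$

At $\bar x$ we have $f(\bar x)=0$ and $\lambda_ih_i(\bar x)\le 0$, so all these products vanish. As $D$ is a neighbourhood of $\bar x$, it follows that $u\in\partial\big(\sum_i\lambda_ih_i\big)(\bar x)$, terms with $\lambda_i=0$ being omitted. Each $h_i\le h$ is bounded above near $\bar x$, hence continuous and subdifferentiable there. The sum rule finishes the proof. □

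# 3 Slater condition and necessity

For completeness we recall why (1.3) is also necessary in the two situations considered in [11]. No novelty is claimed in this section. The first estimate goes back to Robinson [8] and comes from the same convex combination as (2.2).

**Proposition 3.1** *If $h$ is convex and $h(z)<0$ for some $z$, that is, if the Slater condition [10] holds, then*

$$-h(z)\,\mathrm{dist}(y,C)\le|y-z|\,h(y),\quad\forall y\notin C.$$

*In particular, (1.3) holds.*

**Proof** We may suppose $h(y)$ finite. With $t$ as in (2.2), the point $ty+(1-t)z$ lies in $C$. Its distance to $y$ is $(1-t)|y-z|$, and $1-t=-th(y)/h(z)\le-h(y)/h(z)$. □

Now let $h:H\to\mathbb R$ be continuous, with $C\ne H$, and denote its directional derivative by $h'(x,d)$. We say that the *multiplier rule* holds for a class of objectives if the following is true: whenever $g$ in the class attains a finite minimum on $C$, one of its minimum points on $C$ is a local minimum point on $H$ of $g+\mu h$, for some $\mu\ge0$.

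**Theorem 3.1** (Tiba [11, Theorems 3.1 and 3.2])

*(i) Suppose that $h$, not necessarily convex, has directional derivatives with $h'(x,-d)=-h'(x,d)$ for all $x,d$. If the multiplier rule holds for all proper convex lower semicontinuous $g$, then $h$ takes a negative value. For convex $h$, (1.3) follows.*

*(ii) Suppose that $H$ is finite dimensional and $h$ is convex. Suppose also that $h'(p_j,d_j)\to h'(p,d)$ whenever $p_j\to p$, $d_j\to d$ and the rays $p_j+\mathbb R_+d_j$ lie in $\overline{H\setminus C}$. If the multiplier rule holds for all convex continuous $g$, then (1.3) holds.*

**Proof** We follow the arguments of [11]. By Proposition 3.1, in both parts we may assume $h\ge0$, so that $h=0$ on $C$.

(i) Each point of $C$ minimizes $h$, so all directional derivatives vanish there. On a segment running from a point of $C$ to some $y\notin C$, let $p$ be the last point of $C$. Define $g(p+t(y-p))=-t$ for $t\in[0,1]$, and $g=+\infty$ elsewhere. Then $p$ is the only minimum point of $g$ on $C$. But every $g+\mu h$ has derivative $-1$ at $p$ in the direction $y-p$, a contradiction.

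(ii) We may take the norm to be Euclidean. If (1.3) fails, there is a bounded sequence $y_j\notin C$, with projections $p_j$ on $C$, such that $h(y_j)/|y_j-p_j|\to0$. Put $d_j=(y_j-p_j)/|y_j-p_j|\in\partial I_C(p_j)$. Along a subsequence, $p_j\to p\in C$ and $d_j\to d\in\partial I_C(p)$, with $|d|=1$.

Convexity gives $h'(p_j,d_j)\le h(y_j)/|y_j-p_j|$. Since $p_j+sd_j\notin C$ for $s>0$, the hypothesis yields $h'(p,d)\le0$. On the other hand, $g(x)=\langle d,p-x\rangle$ has minimum $0$ on $C$, so the multiplier rule and convexity give $g+\mu h\ge0$ on $H$ for some $\mu\ge0$. Evaluating at $p+sd$, dividing by $s$ and letting $s\downarrow0$, we get $1\le\mu h'(p,d)\le0$, a contradiction. □
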